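# Scaling of Infinite Matrices: The Existence Problem Is Complete Analytic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

M. H. Schneider proved that a finite matrix with consistent bounds has a truncated scaling exactly when a strict form of Hoffman's cut conditions holds. We study the same question for countably infinite matrices with finitely many nonzero entries in each row and column, and obtain three results. First, a scaling exists if and only if one exists up to summable errors in the logarithms of the entries. Second, when the upper bounds are finite and no feasible circulation saturates an infinite cut, cut conditions still decide existence. Third, and mainly, no cut conditions can decide existence in general. The infinite 0–1 matrices with at most three ones in each row and column that have a doubly stochastic scaling form a complete analytic set. The same holds for similarity scaling with at most two ones in each row and column. Hence neither problem has a Borel existence criterion or a Borel system of certificates of nonexistence.

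## 1. INTRODUCTION

A nonnegative matrix is *locally finite* if each of its rows and columns has finitely many nonzero entries. A square matrix is *balanced* if, for every $i$, its $i$th row and $i$th column have the same sum. For a countable, locally finite matrix $A$ we consider three problems.

*Similarity scaling.* Find a positive diagonal $D$ for which $DAD^{-1}$ is balanced.

*Doubly stochastic scaling.* Find positive diagonal $D_1,D_2$ for which all row and column sums of $D_1AD_2$ equal 1.

*Truncated scaling.* Given bounds $L\le U$, find a positive diagonal $D$ for which $DAD^{-1}$ becomes balanced when each entry is moved to the nearest point of $[l_{ij},u_{ij}]$.

No growth condition is imposed on the diagonal matrices.

The third problem contains the other two. Schneider [15] introduced it for finite matrices and proved that, for consistent data, three statements are equivalent: a solution exists; some balanced matrix between $L$ and $U$ has exactly the zero pattern of $A$; certain of Hoffman's cut inequalities are strict. This unified theorems of Brualdi [3], Eaves et al. [5], Menon [13], and Sinkhorn [16]. In particular, when a finite matrix cannot be scaled, a set of vertices certifies the failure.

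Hoffman's theorem passes to locally finite graphs with finite capacities by compactness, and a max-flow min-cut theorem holds in every countable network [1]. One might therefore expect an infinite version of Schneider's theorem, perhaps with additional conditions on infinite cuts.

Our main result, Theorem 10, shows that there is none. Among 0–1 matrices with at most three ones in each row and column, those with a doubly stochastic scaling form a *complete analytic* set. For similarity scaling, two ones suffice. This excludes every criterion assembled from countably many tests on finite submatrices. It also excludes every criterion that imposes a Borel condition on all sets of vertices or on all infinite vectors. Each matrix we construct satisfies the pattern condition of the finite theory, and any finitely many of its scaling equations can be solved.

Earlier infinite-dimensional existence theorems treat finite total mass; see [9] for a survey of matrix scaling. Table 1 compares some of them with the present results. The scaled matrices in our main theorem have infinite total mass.

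**TABLE 1.** EXISTENCE THEOREMS FOR SCALINGS AND POTENTIALS

| Source | Setting | Conclusion |
|---|---|---|
| Schneider [15] | Finite matrices with bounds | Cut conditions are necessary and sufficient |
| Csiszár [4]; Borwein, Lewis, Nussbaum [2] | Kernels, finite mass | Sufficient conditions involving finite entropy |
| Ghosal, Nutz, Bernton [6] | Positive continuous integrable kernels, probability marginals | A scaling exists |
| Korman, McCann, Seis [11] | Linear cost, upper bound, finite mass | Potentials exist under continuity, positivity and a Slater condition |
| Lovász [12] | Bounds that are finite measures | Cut conditions decide feasibility |
| Theorem 5 | Locally finite, finite bounds, no infinite saturated cut | Cut conditions are necessary and sufficient |
| Theorem 10 | Infinite 0–1 matrices of bounded degree | No Borel condition is necessary and sufficient |

The obstacle to proving Theorem 10 is that scaling equations are too easy to solve locally. Changing the values of finitely many positive entries never affects solvability (Corollary 2). All constraints must therefore be enforced at infinity. We use infinite lanes joined by one-way edges. These edges carry positive flows with a finite sum, and this forces *strict* inequalities between the flows in neighboring lanes. A sequence of such inequalities can express that a tree has an infinite branch.

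Section 2 states the problems and gives two examples. Section 3 treats the dual problem, and Section 4 treats cut conditions. Section 5 contains the construction, from which Section 6 derives the main theorem. Section 7 compares the results with the classical ones.

## 2. TRUNCATED SCALING OF INFINITE MATRICES

### 2.1. Problem Statement

Let $A$ be a locally finite nonnegative matrix indexed by a countable set $V$. Its graph has an edge $e=(i,j)$ of weight $a_e=a_{ij}$ whenever $a_{ij}>0$. We write $E$ for the set of edges and identify matrices that vanish off $E$ with vectors on $E$. Balanced matrices then correspond to *circulations*.

Each edge has bounds $0\le l_e\le u_e\le\infty$, with $l_e<\infty$ and $u_e>0$. A circulation $x$ is *feasible* if $l\le x\le u$, and *positive* if $x_e>0$ on every edge. We call $(A,L,U)$ *consistent* if a feasible circulation exists. All triples below are countable and locally finite.

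A *potential* is a vector $p\in\mathbb R^V$. It represents the diagonal matrix with entries $d_i=\exp p_i$. For $e=(i,j)$ put

$$\nabla p(e)=p_i-p_j,\qquad \psi_e(t)=\min\{u_e,\max\{l_e,\,a_e\exp t\}\}.$$

PROBLEM 1 (Truncated scaling). Find a potential $p$ such that $x_e=\psi_e(\nabla p(e))$ defines a circulation.

For finite $V$ this is Problem 1 of [15]. The function $\psi_e$ is continuous and nondecreasing, and its range consists of the positive real numbers in $[l_e,u_e]$. Every solution therefore gives a positive feasible circulation.

### 2.2. Examples

#### 2.2.1. Similarity Scaling

Taking $l=0$ and $u=\infty$ gives:

PROBLEM 2 (Similarity scaling). Find a positive diagonal $D$ such that $DAD^{-1}$ is balanced.

Finite irreducible matrices always have such a scaling [5], but infinite ones need not. Take vertices $i_n,j_n$ for $n\ge0$ and an edge $(j_0,i_0)$ of weight 1. For $n\ge1$, add edges $(i_{n-1},i_n)$ and $(j_n,j_{n-1})$ of weight $n$, and an edge $(i_n,j_n)$ of weight 1. This graph is strongly connected, and adding its cycles with summable weights gives a positive circulation.

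In a solution, the edges $(i_{n-1},i_n)$ and $(j_n,j_{n-1})$ would carry the same flow $f_n$. The edge $(i_n,j_n)$ would carry $r_n=f_n-f_{n+1}$, so $f_n,r_n\le f_1$. But the scaling relations give $r_n/r_{n-1}=n^2/f_n^2$ for $n\ge2$. Thus $r_n\to\infty$, a contradiction.

#### 2.2.2. Doubly Stochastic Scaling

PROBLEM 3 (Doubly stochastic scaling). Find positive diagonal $D_1,D_2$ such that $D_1AD_2$ is doubly stochastic.

To write this as Problem 1, use one vertex for each row and one for each column. Join row $i$ to column $j$ by an edge of weight $a_{ij}$, with bounds 0 and 2, whenever $a_{ij}>0$. Join column $i$ to row $i$ by an edge whose weight and bounds all equal 1. The feasible circulations correspond to the doubly stochastic matrices that vanish wherever $A$ does. The bound 2 is never reached.

The next example contains the mechanism used in Section 5. Let $S$ be the matrix on $\mathbb Z$ with ones in the positions $(n,n+1)$ and zeros elsewhere, and let

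$$A=\begin{pmatrix}I+S&I\\0&I+S\end{pmatrix}.\tag{1}$$

Consider a doubly stochastic matrix with exactly this pattern. Write $s_n,s_n'$ for the $(n,n+1)$ entries of its diagonal blocks, and $r_n$ for the diagonal entries of its upper right block. The line sums give

$$s_n=s_{n-1}-r_n,\qquad s_n'=s_{n-1}'+r_n.$$

So $\sum r_n\le1$, and every positive sequence $(r_n)$ with sum less than 1 occurs. If the matrix were a scaling of $A$, then

$$\frac{r_{n+1}}{r_n}=\frac{(1-s_n)s_n'}{s_n(1-s_n')}$$

would increase with $n$. A positive log-convex sequence on $\mathbb Z$ is not summable. Hence (1) has no doubly stochastic scaling.

## 3. THE DUAL PROBLEM

The function $\psi_e$ is the derivative of the conjugate entropy function in [15, (11)]. The sum of these conjugates over an infinite graph may diverge, so we minimize over finitely many coordinates at a time.

THEOREM 1. *For a consistent triple the following are equivalent:*

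(i) *Problem 1 has a solution;*

(ii) *there are a circulation $x$, a potential $p$, and real numbers $\eta_e$ such that*

$$x_e=\psi_e(\nabla p(e)+\eta_e)\quad(e\in E),\qquad \sum_e|\eta_e|<\infty.$$

*Proof.* (i) ⇒ (ii): Take $\eta=0$.

(ii) ⇒ (i): Put $M=\sum|\eta_e|$ and

$$\Phi_e(t)=\int_{\eta_e}^{t}\bigl[\psi_e(\nabla p(e)+\xi)-x_e\bigr]\,d\xi.$$

This function is convex and differentiable, and it has a minimum at $\eta_e$. For finite $F\subseteq V$, consider the objective $\sum\Phi_e(\nabla q(e))$, summed over the edges meeting $F$, on the potentials $q$ that vanish off $F$.

Given such a $q$, choose for each of these edges $e=(i,j)$ an interval of length $\min\{|\eta_e|,|\nabla q(e)|\}$ lying between $q_i$ and $q_j$. Let $Z$ be the union of the intervals, and put

$$q_i'=\int_0^{q_i}1_Z(t)\,dt.$$

Then $q'$ vanishes off $F$, and $|q_i'|\le M$. On each edge meeting $F$ we have $\nabla q'(e)\nabla q(e)\ge0$ and

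$$\min\{|\eta_e|,|\nabla q(e)|\}\le|\nabla q'(e)|\le|\nabla q(e)|.$$

Thus $\nabla q'(e)$ lies between $\eta_e$ and $\nabla q(e)$, and replacing $q$ by $q'$ does not increase the objective.

The infimum is therefore attained at some $q^F$ with $|q_i^F|\le M$. The partial derivatives vanish there. Since $x$ is a circulation, this says that $p+q^F$ satisfies the balance equation at every vertex of $F$. Let $F$ increase to $V$ and take a pointwise convergent subsequence. By local finiteness the limit is a solution. ■

COROLLARY 2. *For a consistent triple:*

(i) *solvability is unchanged if the weights are multiplied by positive factors whose logarithms are absolutely summable;*

(ii) *if $x^0$ is a positive feasible circulation and $E'\subseteq E$ is finite, there is a potential $p$ such that the vector equal to $\psi_e(\nabla p(e))$ on $E'$ and to $x^0$ elsewhere is a circulation.*

*Proof.* Part (i) is immediate from Theorem 1. For (ii), set both bounds equal to $x_e^0$ outside $E'$. Then $x^0$ satisfies Theorem 1(ii) with $p=0$ and with $\eta$ supported in $E'$. ■

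In particular, if a positive feasible circulation exists, any finitely many balance equations can be solved simultaneously.

## 4. CUT CONDITIONS

For $W\subseteq V$, let $\delta^-(W)$ and $\delta^+(W)$ be the sets of edges leaving and entering $W$. When $W$ is finite or cofinite, its *slack* is

$$\operatorname{sl}(W)=\sum_{e\in\delta^+(W)}u_e-\sum_{e\in\delta^-(W)}l_e.$$

We quote Hoffman's theorem [8].

THEOREM 3. *A finite directed graph, possibly with parallel edges, with bounds $0\le l\le u$, has a feasible circulation if and only if every set of vertices has nonnegative slack.*

An edge is *free* if $l_e<u_e$. The *cut* of an arbitrary set $W\subseteq V$ consists of the free edges with exactly one end in $W$. A feasible circulation *saturates* this cut if it equals $u$ on $\delta^-(W)$ and $l$ on $\delta^+(W)$.

The *residual graph* of a feasible circulation $x$ is defined as follows. An edge $e=(i,j)$ contributes a forward arc $i\to j$ if $x_e<u_e$, and a backward arc $j\to i$ if $x_e>l_e$. Thus $x$ saturates the cut of $W$ exactly when $W$ is *closed*, meaning that no arc leaves it. An arc is *critical* if it lies on no directed cycle of the residual graph.

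LEMMA 4. *Suppose that every cut saturated by $x$ is finite. For any vertices $i,j$, only finitely many critical arcs lie on residual walks from $i$ to $j$.*

*Proof.* Suppose that $e_1,e_2,\dots$ are distinct arcs of this kind. Let $W_n$ be the set reachable from the head of $e_n$. It is closed and contains $j$, but it contains neither $i$ nor the tail of $e_n$.

Pass to a subsequence along which the indicators of the $W_n$ converge pointwise. The limit set $W$ is closed, contains $j$, and omits $i$. Its cut $C$ is finite. For large $n$, the arc $e_n$ does not come from $C$, and $W_n$ agrees with $W$ at all ends of edges of $C$.

A walk from $i$ to $j$ through $e_n$ must enter $W$ along an edge of $C$. It therefore enters $W_n$ both there and at $e_n$. This is impossible, since a walk cannot leave a closed set. ■

THEOREM 5. *Let $(A,L,U)$ be consistent, with every $u_e$ finite. Consider the statements:*

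(i) *Problem 1 has a solution;*

(ii) *there is a positive feasible circulation;*

(iii) *for every edge $e$ with $l_e=0$,*

$$\inf\{\operatorname{sl}(W): W\text{ finite or cofinite},\ e\in\delta^-(W)\}>0.$$

*Then* (i) *implies* (ii), *and* (ii) *is equivalent to* (iii). *If no feasible circulation saturates an infinite cut, all three are equivalent.*

*Proof.* We have already noted that (i) ⇒ (ii).

(ii) ⇒ (iii): A circulation $x$ has zero net flow out of every finite or cofinite set. If $x$ is feasible, the infimum is consequently at least $x_e$.

(iii) ⇒ (ii): Fix $e$ with $l_e=0$. Raise $l_e$ to a positive number smaller than both $u_e$ and the infimum. All finite and cofinite sets still have nonnegative slack. For finite $F\subseteq V$, contract $V\setminus F$ to one vertex and apply Theorem 3. This gives a vector within the new bounds that is balanced on $F$. By compactness there is a feasible circulation that is positive on $e$. A countable convex combination of such circulations proves (ii).

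(ii) ⇒ (i), under the additional hypothesis: Let $x^0$ be a positive feasible circulation. Apply Corollary 2(ii) to finite sets increasing to $E$, obtaining potentials $p^N$ and feasible circulations $x^N$. We may assume that $x^N$ converges pointwise to a feasible circulation $x$.

In the residual graph of $x$, give the forward arc of $e$ the length $\ln(x_e/a_e)$, possibly $-\infty$. Give the backward arc the length $-\ln(x_e/a_e)$, which is finite whenever that arc exists. The definition of $\psi_e$ shows that for every arc $i\to j$,

$$\limsup_N\,(p_i^N-p_j^N)\le\operatorname{length}(i\to j).$$

Hence every closed walk has nonnegative length.

We claim that $x$ is positive. If $x_e=0$ for $e=(i,j)$, its forward arc has length $-\infty$ and so is critical. The set $W$ reachable from $j$ is then closed and omits $i$. Its cut is saturated, hence finite. The finitely supported circulation $x^N-x^0$ has zero net flow across this cut, and passing to the limit gives

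$$\sum_{f\in\delta^-(W)}(u_f-x_f^0)+\sum_{f\in\delta^+(W)}(x_f^0-l_f)=0.$$

All terms are nonnegative, and the term for $e$ is positive. This proves the claim, so all lengths are finite.

Let $\operatorname{dist}(i,j)$ be the infimum of the lengths of walks from $i$ to $j$, with value $+\infty$ if there are none. Such a walk uses each critical arc at most once, and by Lemma 4 these arcs belong to a fixed finite set. Each remaining piece of the walk has its endpoints in a fixed finite set and can be closed by a return walk depending only on those endpoints. Its length is therefore bounded below. It follows that $\operatorname{dist}(i,j)>-\infty$.

Enumerate $V$ and choose real numbers $p_v$ successively so that

$$p_i-\operatorname{dist}(i,v)\le p_v\le p_j+\operatorname{dist}(v,j)$$

for all earlier $i,j$. The triangle inequality makes these finitely many requirements compatible. We obtain $a_e\exp\nabla p(e)\le x_e$ whenever $x_e<u_e$, and the reverse inequality whenever $x_e>l_e$. Thus $x_e=\psi_e(\nabla p(e))$ on every edge. ■

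## 5. BLOCKS AND LANES

We now construct the matrices used in the main theorem. The construction covers Problems 2 and 3 together, and all weights equal 1.

For Problem 2, the *equation at a vertex* says that inflow equals outflow. For Problem 3 we use only the bipartite graph of $A$, directed from rows to columns, and the equation says that the incident flows sum to 1. In both cases the flow on $e$ is $\exp\nabla p(e)$.

### 5.1. Blocks

A *block* is a finite graph with two terminals $\alpha$ and $\omega$. One is designated as the first terminal. The *drop* of the block is the potential at its first terminal minus the potential at its last.

For Problem 2, the first terminal is $\alpha$. We use three directed graphs from $\alpha$ to $\omega$:

1. a single edge;
2. two internally disjoint paths of length two;
3. a single edge together with a path of length two.

The *throughput* $s$ is the flow leaving $\alpha$ in the block. Put $\Omega=(0,\infty)$.

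For Problem 3, the terminal $\alpha$ has one neighbor $\beta$ in the block. The vertex $\beta$ is joined to $\omega$ by:

1. a single edge;
2. two paths $\beta,i_1,j_1,\omega$ and $\beta,i_2,j_2,\omega$;
3. the same two paths together with the edges $i_1j_2$ and $i_2j_1$.

The throughput $s$ is the flow on $\alpha\beta$. Put $\Omega=(0,1)$. These blocks have two forms. In the *row form* both terminals are rows and $\alpha$ is first. In the *column form* both are columns and $\omega$ is first.

LEMMA 6. *For each of the two problems there are continuous, strictly increasing functions $g_1,g_2,g_3$ on $\Omega$ with the following properties.*

(i) *If the equations hold at the internal vertices of a block of type $i$, then $s\in\Omega$ and the drop is $g_i(s)$. The flow in the block at $\omega$ totals $s$ for Problem 2 and $1-s$ for Problem 3.*

(ii) *Every $s\in\Omega$ occurs in this way, with any prescribed potential at one terminal.*

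(iii) *The function $w=g_1$ maps $\Omega$ onto $\mathbb R$. The span of $g_1,g_2,g_3$ contains the constants and a function $\vartheta$ that is strictly convex as a function of $w$.*

*Proof.* In Problem 2, the two edges of a path of length two carry equal flows, and so each takes half of the drop. Therefore

$$g_1=\ln s,\qquad g_2=2\ln s-2\ln2,\qquad s=\exp g_3+\exp(g_3/2).$$

Here $w$ is an increasing, strictly convex function of $g_3$. We may take $\vartheta=-g_3$.

In Problem 3, put $d=\exp p$ on rows and $d=\exp(-p)$ on columns, so that an edge $ij$ carries $d_id_j$. In either form the drop is

$$\ln(d_\alpha/d_\omega)=\ln s-\ln(d_\beta d_\omega).$$

For type 1, $d_\beta d_\omega=1-s$.

For type 2, each path carries successive flows $t,1-t,t$ for some $t$, and $d_\beta d_\omega=t^2/(1-t)$. This expression is strictly increasing in $t$, so both paths have $t=(1-s)/2$.

For type 3, the vertices $i_1,i_2$ have the same neighbors and hence the same value of $d$. The same holds for $j_1,j_2$. With $t=(1-s)/2$, the four middle edges carry $(1-t)/2$, the two edges at $\omega$ carry $t$, and $d_\beta d_\omega=2t^2/(1-t)$.

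Consequently

$$g_1=\ln\frac{s}{1-s},\qquad g_3=\ln\frac{s(1+s)}{(1-s)^2}=w+\ln(1+2\exp w),\qquad g_2=g_3+\ln2,$$

and we may take $\vartheta=g_3$.

For (ii), in either problem, define the potential along the paths from the flows just found. Symmetric vertices receive equal values, and the internal equations hold. ■

### 5.2. Lanes

Put $g=4(g_1+g_2+g_3)$. Let $h_0,h_1,\dots$ be functions of the form

$$h_k=\sum_{i=1}^3c_{ki}g_i,\qquad |c_{ki}|\le1.\tag{2}$$

Both $g$ and $g-h_k$ are strictly increasing. We associate a graph with this sequence.

For each $k\ge0$, *lane $k$* has junction vertices $v_{k,n}$, $n\in\mathbb Z$. Consecutive junctions are connected by a *segment*. This is a finite chain of blocks, running in the direction of increasing $n$, in which the last terminal of each block is identified with the first terminal of the next. For Problem 3, even lanes use the row form and odd lanes use the column form. For $n\ne0$, segment $(k,n)$ is the one between $v_{k,n}$ and the adjacent junction nearer to $v_{k,0}$.

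Whenever $n\ne0$ and $n\equiv k\pmod2$, join $v_{k,n}$ and $v_{k+1,n}$ by an edge directed from the even lane to the odd lane. We call it *rung* $(k,n)$. Each junction meets at most one rung.

Put $\varepsilon(k,n)=(-1)^k\operatorname{sgn}n$. Segment $(k,n)$ is *special* if $n\equiv k\pmod2$ and $\varepsilon(k,n)=-1$, and *ordinary* otherwise. An ordinary segment has $4\,|n|!$ blocks of each type. In a special segment, the number of blocks of type $i$ is an integer within 1 of $(4-c_{ki})\,|n|!$. We order the blocks so that every segment begins and ends with type 1.

The resulting 0–1 matrix has at most two ones in each row and column for Problem 2, and at most three for Problem 3.

Consider a vertex of lane $k$ shared by two blocks with successive throughputs $s,s'$. By Lemma 6, its equation is

$$s'=s-(-1)^kr,\tag{3}$$

where $r$ is the flow on its rung, or zero if it has none. For Problem 3 this comes from $(1-s)+s'+r=1$ at a row and $s+(1-s')+r=1$ at a column.

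In a solution, therefore, all blocks of segment $(k,n)$ have a common throughput $s_{k,n}$. The drop of the segment is $\gamma_{k,n}(s_{k,n})$, where $\gamma_{k,n}$ is increasing and

$$\gamma_{k,n}(s)=\begin{cases}|n|!\,g(s)&\text{if the segment is ordinary},\\ |n|!\,(g-h_k)(s)+O(1)&\text{if it is special}.\end{cases}\tag{4}$$

For fixed $s$, the error term is bounded independently of $n$.

Every graph constructed in this way carries a positive flow satisfying all the vertex equations. Give the rungs positive flows with total less than $1/4$, and start each lane with throughput $1/2$ at $v_{k,0}$. Determine the other throughputs by (3), and fill in the blocks by Lemma 6(ii). The next lemma determines when such a flow can be obtained from a potential.

LEMMA 7. *For either problem the following are equivalent:*

(i) *the matrix constructed from $(h_k)$ has a scaling;*

(ii) *there is a sequence $(s_k)$ in $\Omega$ such that*

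$$0<g(s_k)-g(s_{k+1})<h_k(s_k)\qquad(k\ge0).\tag{5}$$

*Moreover, in every scaling the central throughputs $s_k=s_{k,-1}=s_{k,1}$ satisfy* (5).

*Proof.* Fix $k$ and one side of the origin, and let $\varepsilon$ be the value of $\varepsilon(k,n)$ on that side. By (3), when we pass outward through a junction, $\varepsilon s_{k,n}$ decreases by the flow on its rung. Similarly $\varepsilon s_{k+1,n}$ increases by the flow on the rung met in lane $k+1$.

For $m$ on this side, put

$$\Delta_m(s,s')=\varepsilon\,[\gamma_{k,m}(s)-\gamma_{k+1,m}(s')].$$

This function increases with $\varepsilon s$ and decreases with $\varepsilon s'$. Adding the drops from the origin shows that the flow $r_{k,n}$ on rung $(k,n)$ satisfies

$$\ln r_{k,n}=\kappa_k-\sum_{0<m/n\le1}\Delta_m(s_{k,m},s_{k+1,m}),\tag{6}$$

where $\kappa_k=(-1)^k[p(v_{k,0})-p(v_{k+1,0})]$.

At a rung position $n$, segment $(k+1,n)$ is ordinary, and segment $(k,n)$ is special exactly when $\varepsilon=-1$. Also $\sum_{m<N}m!=o(N!)$. Hence (4) gives, as $|n|\to\infty$ through the rung positions,

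$$\frac1{|n|!}\sum_{0<m/n\le1}\Delta_m(s,s')\longrightarrow Q_k^\varepsilon(s,s'),\tag{7}$$

where

$$Q_k^{+1}(s,s')=g(s)-g(s'),\qquad Q_k^{-1}(s,s')=g(s')-(g-h_k)(s).$$

The function $Q_k^\varepsilon$ is strictly increasing in $\varepsilon s$ and strictly decreasing in $\varepsilon s'$. Condition (5) says that $Q_k^\varepsilon(s_k,s_{k+1})>0$ for both signs.

(i) ⇒ (ii): Let $t,t'$ be the throughputs of lanes $k,k+1$ in the segments with $|m|=3$ on the chosen side. A rung between these lanes has already been passed, and its flow is positive. Thus

$$\varepsilon t<\varepsilon s_k,\qquad \varepsilon t'>\varepsilon s_{k+1}.\tag{8}$$

For $|m|\ge3$, monotonicity gives $\Delta_m(s_{k,m},s_{k+1,m})\le\Delta_m(t,t')$. If $Q_k^\varepsilon(t,t')<0$, then (6) and (7) imply $r_{k,n}\to\infty$.

However, in one of the two lanes the throughput decreases outward, loses $r_{k,n}$ at each of these rungs, and remains positive. So the $r_{k,n}$ are summable. We conclude that $Q_k^\varepsilon(t,t')\ge0$, and (8) gives $Q_k^\varepsilon(s_k,s_{k+1})>0$. The two sides give the two inequalities in (5).

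(ii) ⇒ (i): Each $s_k$ occurs in only finitely many of the strict inequalities (5). We can therefore choose $\rho_k>0$ such that $I_k=[s_k-\rho_k,s_k+\rho_k]\subset\Omega$ and

$$Q_k^\varepsilon(s_k-\varepsilon\rho_k,\ s_{k+1}+\varepsilon\rho_{k+1})>0$$

for all $k$ and both signs. For each rung put

$$B_{k,n}=\exp\Bigl[-\sum_{0<m/n\le1}\Delta_m(s_k-\varepsilon\rho_k,\ s_{k+1}+\varepsilon\rho_{k+1})\Bigr].$$

By (7), $\sum_nB_{k,n}<\infty$ for each $k$, the sum running over both sides. Choose the potentials $p(v_{k,0})$ successively so that

$$\exp(\kappa_k)\sum_nB_{k,n}\le\tfrac12\min\{\rho_k,\rho_{k+1}\}.\tag{9}$$

Set $s_{k,\pm1}=s_k$, and proceed outward by induction on $|n|$, in all lanes simultaneously. Suppose that the throughputs up to position $n$ have been defined, and that those of lane $k$ lie in $I_k$ for every $k$. They determine the potentials $p(v_{k,n})$ and hence the rung flows at position $n$. By (6) and monotonicity,

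$$r_{k,n}\le\exp(\kappa_k)B_{k,n}.$$

Define the next throughputs by (3). By (9), the rungs to each of the at most two neighboring lanes change the throughput of lane $k$ by a total of at most $\rho_k/2$. The new throughput thus lies in $I_k$, and the induction continues.

Finally, Lemma 6(ii) extends the potential through all the blocks. Every vertex equation holds. ■

## 6. THE SET OF SCALABLE MATRICES

Let $\mathbb N=\{1,2,\dots\}$. Let $\mathcal M_r$ be the set of $\mathbb N\times\mathbb N$ matrices of zeros and ones with at most $r$ ones in each row and column. It is a compact metrizable space under entrywise convergence.

A subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product with another Polish space. An analytic set is *complete* if every analytic subset of $\mathbb N^{\mathbb N}$ is its inverse image under some continuous map.

A *tree* is a set of finite sequences from $\mathbb N$ that is closed under taking initial segments. A *branch* is an infinite sequence all of whose finite initial segments belong to the tree. Trees carry the topology of pointwise convergence of their indicators. We use the following classical facts [10, Sections 14 and 27.A].

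THEOREM 8. *The trees that have a branch form a complete analytic set. A complete analytic set is not Borel, and its complement is not analytic.*

To encode a tree in (5), we assign an interval $J_\sigma$ to each finite sequence $\sigma$ of *nonnegative* integers. Let $J_\varnothing=[0,1)$. If $J_\sigma=[a,b)$, put

$$J_{\sigma n}=\bigl[\,b-2^{-n}(b-a),\ b-2^{-n-1}(b-a)\,\bigr)\qquad(n\ge0).$$

These intervals partition $J_\sigma$, and their closures lie in $J_\sigma$. Thus each point of $[0,1)$ has a unique infinite *address*, and each address determines one point.

If an address contains no zero, its point lies in the interior of every interval along that address. It then lies outside the closure of every other $J_\sigma$.

Fix an effective list $\sigma_2,\sigma_4,\sigma_6,\dots$ in which every finite sequence of nonnegative integers appears infinitely often. Given a tree $T$, define functions of $w=g_1(s)$ as follows:

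(a) $h_0=1-w$, and $h_k=w$ for odd $k$;

(b) $h_k=1$ if $k\ge2$ is even and $\sigma_k\in T$;

(c) $h_k=\vartheta-\ell_k$ if $k\ge2$ is even and $\sigma_k\notin T$, where $\ell_k$ is the affine function of $w$ that agrees with $\vartheta$ at the endpoints of $J_{\sigma_k}$.

By strict convexity, the function in (c) is positive exactly outside the closure of $J_{\sigma_k}$. By Lemma 6(iii), we can multiply each $h_k$ by a positive constant so that (2) holds. We do so, also arranging that $h_k>-\ln2$ in case (c).

LEMMA 9. *For these functions, (5) has a solution if and only if $T$ has a branch. This remains true if the functions in* (b) *are replaced by any positive continuous functions.*

*Proof.* Suppose that (5) holds. Then $w_k=g_1(s_k)$ is strictly decreasing, and $h_k(s_k)>0$ for all $k$. By (a), the sequence $(w_k)$ has a limit $w^*\in[0,1)$.

Let $w^*\in J_\sigma$. The interval is open on the right and $w_k$ decreases to $w^*$, so $w_k\in J_\sigma$ for all large $k$. If $\sigma\notin T$, then (c) gives $h_k(s_k)\le0$ for infinitely many $k$, a contradiction. Hence the address of $w^*$ is a branch of $T$.

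Conversely, a branch contains no zero. Let $w^*$ be its point, and let $s^*=g_1^{-1}(w^*)$. Then $h_k(s^*)>0$ for every $k$. By continuity we can choose $s_0>s_1>\cdots$, all greater than $s^*$, so that

$$g(s_k)-g(s^*)<h_k(s_k).$$

This sequence satisfies (5). ■

We can now prove the main theorem.

THEOREM 10. *Let $r=2$ for similarity scaling and $r=3$ for doubly stochastic scaling. In each case there is a continuous map $T\mapsto A_T$ from trees into $\mathcal M_r$ such that the following are equivalent:*

(i) *$A_T$ has a scaling;*

(ii) *$T$ has a branch.*

*Every $A_T$ has the same zero pattern as some balanced, respectively doubly stochastic, matrix, and any finitely many of its scaling equations can be solved.*

*The set of scalable matrices in $\mathcal M_r$ is complete analytic.*

*Proof.* Apply the construction of Section 5 to the functions (a)–(c). Lemmas 7 and 9 give the equivalence. The assertion about patterns was proved before Lemma 7, and the assertion about finitely many equations follows from Corollary 2(ii).

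For each $k$ there are at most two possibilities for $h_k$, distinguished by whether $\sigma_k\in T$. Fix the normalizing constant and the segments for each possibility once and for all. List the junctions and segments in a fixed order, and number their vertices as they appear. For Problem 3, number rows and columns separately. Each entry of $A_T$ then depends on finitely many membership questions about $T$, so the map is continuous.

Finally, the pairs $(A,p)$ satisfying the scaling equations form a Borel set. Its projection, the set of scalable matrices, is analytic. It is complete by Theorem 8. ■

The first consequence is that no theorem of the alternative is available.

COROLLARY 11. *For either problem, with $r$ as in Theorem 10, there is no Polish space $Y$ with a Borel set $\mathcal B\subseteq\mathcal M_r\times Y$ such that*

$$A\text{ has no scaling}\iff (A,y)\in\mathcal B\text{ for some }y\in Y.$$

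*Proof.* Otherwise the complement of a complete analytic set would be analytic. ■

Here $y$ could be a set of vertices, a sequence of such sets, a potential, or a flow. Since Problem 3 is a truncated scaling problem with finite bounds, no Borel test on cuts can complete Theorem 5 to a general criterion.

For a finite matrix, solvability depends only on the pattern and the bounds. For infinite matrices the full difficulty occurs on a single pattern.

COROLLARY 12. *For either problem there is a fixed pattern in $\mathcal M_r$ such that, among the matrices with this pattern and nonzero entries in $\{1,2\}$, the scalable ones form a complete analytic set.*

*Proof.* Start with the graph constructed from the empty tree. Giving weight 2 to the edge at $\alpha$ in a block of type 1 lowers its drop function by $\ln2$. Given $T$, make this change in $|n|!$ blocks of each special segment $(k,n)$ for which $k\ge2$ is even and $\sigma_k\in T$.

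In (4), this replaces $h_k$ by the positive function $h_k+\ln2$. The proof of Lemma 7 applies unchanged, and Lemma 9 shows that a scaling exists exactly when $T$ has a branch. The weights depend continuously on $T$, and the set of scalable matrices is analytic as before. ■

Even when the matrix is given by an algorithm and has a scaling, no algorithm need produce one.

COROLLARY 13. *For either problem there is a computable matrix in $\mathcal M_r$ that has a scaling, but none of whose scaled matrices is hyperarithmetical. In particular, none is computable.*

*Proof.* By a theorem of Kleene, some computable tree $T$ has a branch but no hyperarithmetical branch [14, Chapter 16]. The coefficients $c_{ki}$ can be chosen uniformly computable. Block counts within 1 of the prescribed values can then be found effectively, so $A_T$ is computable.

In any scaled matrix $X$, the central throughputs $s_k$ are entries in computable positions. The branch found in Lemma 9 consists of the $\sigma$ for which $g_1(s_k)\in J_\sigma$ for all large $k$. It is arithmetical in $X$. Hence $X$ is not hyperarithmetical. ■

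## 7. RELATIONSHIP TO PREVIOUS RESEARCH

For a finite graph, the summability requirement in Theorem 1 is vacuous, and that theorem reduces to Schneider's pattern criterion [15, Theorem 11]. Likewise, for a finite graph with finite bounds, Theorem 5 reduces to parts (i)–(iii) of [15, Theorem 14]. The device of raising a zero lower bound and applying Hoffman's theorem comes from Brualdi [3] and Schneider [15]. Contracting the range of a potential, and recovering potentials from residual distances, are standard techniques for networks.

Menon's pattern criterion [13] extends to band matrices under a uniformity assumption.

COROLLARY 14. *Let $A$ be a nonnegative matrix indexed by $\mathbb N$ or $\mathbb Z$, with $a_{ij}=0$ for $|i-j|>b$. Suppose that a doubly stochastic matrix $X^0$ with the same pattern has all its nonzero entries at least $\eta>0$. Then $A$ has a doubly stochastic scaling.*

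*Proof.* Use the formulation in Section 2.2.2. Suppose that a doubly stochastic $X$ saturates the cut of a set consisting of rows $I$ and columns $J$. The bound 2 is never reached, so $a_{ij}=0$ for $i\in I$, $j\notin J$. Also $x_{ij}=0$ for $i\notin I$, $j\in J$.

Write $I_N,J_N$ for the intersections of $I,J$ with $[-N,N]$. Summing $X$ over the columns in $J_N$ gives

$$|J_N|\le|I_{N+b}|\le|I_{N-b}|+4b\qquad(N\ge b).$$

In $X^0$, the rows in $I_{N-b}$ place all their mass in $J_N$. Rows outside $I$ therefore place mass at most $4b$ there. So the cut has at most $4b/\eta$ edges, and Theorem 5 applies. ■

The uniform lower bound cannot be omitted, since (1) is a band matrix after its indices are interleaved. The example in Section 2.2.1 has no saturated cut apart from the empty one. It shows that (ii) need not imply (i) in Theorem 5 if infinite upper bounds are allowed.

The values of $r$ in Theorem 10 are the smallest for which the pattern criterion fails. If $r$ is lowered by one, every component of the relevant graph is finite or is a path. Theorem 1 handles the finite components, and on a path every positive flow comes from a potential.

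The use of trees to prove that a set is not Borel, and their coding by nested intervals, are classical ideas going back to Lusin and Sierpiński; see [10]. Harel [7] proved an analogous completeness theorem for Hamiltonian paths in computable graphs. To our knowledge, no such theorem was previously known for matrix scaling, where each finite part of the problem is convex and, in our examples, solvable. The new step is Lemma 7.

Our matrices for similarity scaling are reducible, and all the matrices in Theorem 10 have zeros. We do not determine the complexity of the existence problem for irreducible matrices or for matrices with every entry positive.
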